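# MOST FAVORABLE CUT POINTS FOR BAYES ESTIMATES OF ENTROPY AND FIT

Claude

*Autonomous unpublished manuscript*

□ *The Bayes estimate of quantized entropy depends on where the gaps between observations are cut. We determine how much can be gained by choosing the cuts after seeing the data, when the window, the common number of observations per cell, and the prior strength are fixed. For a random sample from any continuous distribution and any fully specified continuous model, the smallest attainable estimate of the quantized information index converges almost surely to the Kullback–Leibler information plus an explicit positive constant. The result covers unsmoothed cells with k observations and windows over cells with one observation. In the unsmoothed case we also find the exact joint distribution of the optimal cells under the model. In that case the minimized index is asymptotically normal, with an explicit variance, when the log-likelihood ratio is piecewise monotone and square integrable.*

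**Keywords** Dirichlet process; Kullback–Leibler; Riccati equation; Spacings; Taut string.

**JEL Classification** C11; C12; C14; C52.

## 1. INTRODUCTION

Many estimates of entropy, and the indices of fit built on them, use a partition determined by the data. Vasicek (1976) cuts the line at the observations, and Theil (1980) cuts it halfway between them. Mazzuchi, Soofi, and Soyer (2008), hereafter MSS, include both choices in a quantized entropy and compute its posterior mean under a Dirichlet process prior. Their aim is inference about

$$K(F:F^*)=\int\log\frac{dF}{dF^*}\,dF,$$

where $F$ generates the data and $F^*$ is a candidate model. We set $K=\infty$ if $F$ is not absolutely continuous with respect to $F^*$.

In the simulations of MSS, the midpoint partition without smoothing underestimates entropy badly. It gives the true model an index near one half on the normalized scale $1-e^{-K}$. Their formulas do not require midpoints, since a cut can move anywhere in its gap without changing a cell count. *How much can an analyst gain by placing every cut in the position most favorable to the model?* A good placement might remove the bias. It might also make a wrong model appear to fit.

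This article shows that, asymptotically, neither happens. Suppose that each cell or smoothing window holds a fixed number $k$ of observations, in one of the two designs of Section 2. For all continuous $F$ and $F^*$, the smallest attainable Bayes estimate converges almost surely to $K(F:F^*)+b_k$, where

$$b_k=\frac1k-\int_0^\infty\frac{P(N_a<k)\,P(N_a>k)}{P(N_a\ne k)}\,\frac{da}{a^2}>0\tag{1}$$

and $N_a$ is Poisson with mean $a$. For unsmoothed cells under the true model, the optimization problem is exactly solvable at every sample size. We obtain the joint law of the optimal cells, a Riccati equation for their generating functional, and the variance in their central limit theorem.

Earlier limit theory for log-spacings concerns cells fixed by a local rule. Darling (1953) and Cressie (1976) give null distributions, and Shao and Hahn (1995) give strong laws. Al-Labadi et al. (2019) combine spacings with a Dirichlet process in another way. An optimal cut can depend on arbitrarily distant observations, so these results do not apply to it.

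The optimal partition is a taut string, whose deterministic properties are classical (Veinott, 1971). Davies and Kovac (2004) use taut strings for density estimation. DeStefano and Learned-Miller (2005) use one to maximize entropy over a confidence band. For the Wiener process, Lifshits and Setterqvist (2015) prove a strong law for the energy of the string, Schertzer (2018) proves a central limit theorem, and Lifshits and Podchishchailov (2024) find the limiting distribution of the slope.

For $k=1$ our problem is also one of load balancing on a path with exponential demands. Hajek (1996) gives a method for computing the load distribution at one site of a tree, and we claim no novelty for that marginal law. To our knowledge, the finite-sample joint law, the variance formula, formula (1), and the limit theorems for general $F$ and $F^*$ are new.

Section 2 defines the optimal partition. Section 3 derives the distribution of its cells. Section 4 treats the entropy estimate and the index of fit. Section 5 gives examples, and Section 6 concludes. Proofs are collected in the Appendix.

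## 2. THE BALANCED PARTITION

### 2.1. Quantized Measures and Bayes Estimates

Let $x_1,\dots,x_n$ be independent observations from a continuous $F$, with order statistics $y_1<\dots<y_n$. Let $F^*$ be continuous. For cut points $\xi_0\le\dots\le\xi_q$, write

$$\Delta F_j=\Delta F_{0,j}=F(\xi_j)-F(\xi_{j-1}),\qquad \Delta F_{m,j}=F(\xi_{j+m})-F(\xi_{j-m})\quad(m\ge1),$$

with subscripts of $\xi$ truncated to $[0,q]$. Define $\Delta F^*_{m,j}$ and $\Delta\xi_{m,j}$ likewise. The quantized entropy of MSS and the corresponding quantized information are

$$H_{m,q}=-\sum_{j=1}^q\Delta F_j\log\frac{\Delta F_{m,j}}{\Delta\xi_{m,j}},\qquad K_{m,q}=\sum_{j=1}^q\Delta F_j\log\frac{\Delta F_{m,j}}{\Delta F^*_{m,j}}.$$

The end points $\xi_0,\xi_q$ are finite in the first expression and infinite in the second. Thus $-K_{m,q}$ is the quantized entropy of $F^*(X)$. MSS form their index by subtracting $H_{m,q}$ from a model entropy. The two indices agree for a uniform model, and Theorem 4 treats both $K_{m,q}$ and $H_{m,q}$.

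Take a Dirichlet process prior with mean $F^*$ and fixed strength $\mathcal B\ge0$. Let $n_j$ and $n_{m,j}$ be the counts in the $j$th cell and window. By Theorem 1 of MSS, the posterior mean of $K_{m,q}$ is

$$\widetilde K=\sum_{j=1}^q\frac{n_j+\mathcal B\Delta F_j^*}{n+\mathcal B}\Big[\psi(n_{m,j}+\mathcal B\Delta F^*_{m,j}+1)-\psi(n+\mathcal B+1)-\log\Delta F^*_{m,j}\Big],\tag{2}$$

where $\psi$ is the digamma function. For $\mathcal B=0$, the Bayes entropy estimate $\widetilde H$ is minus (2), with $\Delta\xi_{m,j}$ inside the logarithm.

We consider two designs.

(a) *Block design.* Here $m=0$, $n=qk$, and $y_{jk}\le\xi_j\le y_{jk+1}$ for $0<j<q$. Each cell holds $k\ge1$ observations.

(b) *Window design.* Here $m\ge1$, $q=n$, and $y_j\le\xi_j\le y_{j+1}$ for $0<j<n$. Each cell holds one observation, and we put $k=2m$.

An observation lying on a cut is counted in the cell assigned to its rank. The Dirichlet tessellation of MSS belongs to (a) with $k=1$ when $m=0$, and to (b) otherwise. We write $\widetilde K_{\min}$ and $\widetilde H_{\max}$ for the extrema over all interior cut points allowed by the design.

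### 2.2. Optimal Cut Points

Let $0=S_0<S_1<\dots<S_{n+1}$ with $n=qk$. Choose $c_0=0$, $c_q=S_{n+1}$, and $c_j\in[S_{jk},S_{jk+1}]$ for $0<j<q$. The cell lengths are $L_j=c_j-c_{j-1}$. Call the partition *balanced* if

$$L_j>L_{j+1}\ \Rightarrow\ c_j=S_{jk},\qquad L_j<L_{j+1}\ \Rightarrow\ c_j=S_{jk+1}.\tag{3}$$

In words, neighboring cells differ only when an observation prevents the longer one from shrinking. Part (i) below is the familiar taut string property.

**Lemma 1.**

*(i) There is exactly one balanced partition. Its lengths are positive, and it minimizes $\sum\varphi(L_j)$ for every convex $\varphi$.*

*(ii) In the block design, suppose that the points $S_i=F^*(y_i)$ are distinct and lie in $(0,1)$, and put $S_{n+1}=1$. Then the balanced partition $c_j=F^*(\xi_j)$ minimizes (2) for every $\mathcal B\ge0$.*

## 3. DISTRIBUTION OF THE CELLS

From now on, $S_i=Z_0+\dots+Z_{i-1}$, where the $Z_i$ are independent standard exponential variables, and $L_1,\dots,L_q$ are the balanced lengths. When $F=F^*$, the optimal cell probabilities in the block design are distributed as $(L_1,\dots,L_q)/S_{n+1}$.

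We use the following functions of $a>0$:

$$p=P(N_a=k),\quad P_-=P(N_a<k),\quad P_+=P(N_a>k),$$

$$\eta=\frac{P_+}{1-p},\qquad h=\eta P_-,\qquad s=1-\eta+\frac{k\eta}{a}.$$

### 3.1. Finite Samples

A *run* is a maximal string of consecutive cells of equal length. Suppose that there are $r$ runs and that the $i$th has $l_i$ cells of length $a_i$. Let $d_i\in\{0,1,2\}$ be the number of adjacent runs whose cells are shorter.

**Theorem 1.**

*(i) For positive integers $l_1,\dots,l_r$ with sum $q$, the probability of these run sizes, with cell lengths in $da_1,\dots,da_r$, is*

$$\prod_{i=1}^r l_i\,p(a_i)^{l_i}\,\gamma_i\,da_i,\qquad \gamma_i=\begin{cases}k(k-1)/a_i^2&\text{if } l_i=1,\ d_i=2,\\ (k/a_i)^{d_i}&\text{otherwise.}\end{cases}\tag{4}$$

*(ii) Let $u$ be a measurable complex function with $\sup|u|<1$, and put $w=up$. Then*

$$G(a)=\sum_{q\ge1}E\Big[\prod_{j=1}^q u(L_j);\ \max_jL_j\le a\Big]$$

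*is absolutely continuous, $G(0)=0$, and almost everywhere*

$$G'=\frac{w}{(1-w)^2}\Big(1+\frac kaG\Big)^2-\frac{kw}{a^2}G^2.\tag{5}$$

A single differential equation therefore determines the law of every sum $\sum\theta(L_j)$, for all $q$ at once.

### 3.2. Large Samples

Define

$$g=\frac{p(1+p)}{1-p}\,s^2-\frac{kp}{a^2}\,\eta^2.$$

**Theorem 2.** *The function $g$ is a probability density on $(0,\infty)$. Let $\theta$ be real and measurable, with $|\theta(a)|\le\mathrm{const}\,(1+a+|\log a|)$. Put $\mu=\int\theta g$, $\bar\theta=\theta-\mu$, $\Theta(a)=\int_0^a\bar\theta g$, and*

$$\sigma^2(\theta)=\int_0^\infty\bar\theta^2g\,da+2\int_0^\infty\frac{p}{(1-p)^2}\Big(\frac\Theta\eta-ps\bar\theta\Big)\Big(\frac\Theta\eta-(2+p)s\bar\theta\Big)da.\tag{6}$$

*As $q\to\infty$, the sum $\sum_j\theta(L_j)$ has mean $q\mu+O(1)$, variance $q\sigma^2(\theta)+O(1)$, and fourth central moment $O(q^2)$. Moreover,*

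$$q^{-1/2}\Big(\sum_j\theta(L_j)-q\mu\Big)\xrightarrow{d}N(0,\sigma^2(\theta)).$$

Taking $\theta$ to be an indicator shows that $g$ is the limiting density of the cell lengths. The second integral in (6) accounts for the dependence between cells.

## 4. THE SMALLEST INDEX OF FIT

Let $\Gamma_j$ denote a gamma variable with shape $j$ and unit scale, with $\Gamma_0=0$. Put $e_j(a)=E(\Gamma_j-a)_+$. The next result identifies the constant (1) and gives the exact bias under the model.

**Theorem 3.**

*(i) For all $q\ge1$ and $a>0$,*

$$E\sum_{j=1}^q(L_j-a)_+=(q-1)(e_k-h)+e_{k+1}-\eta^2(p-p^q).\tag{7}$$

*(ii) In the block design with $F=F^*$ and $\mathcal B=0$,*

$$E\widetilde K_{\min}=\Big(1-\frac1q\Big)b_k-\frac1q\int_0^\infty\eta^2(p-p^q)\frac{da}{a^2}.\tag{8}$$

*(iii) We have $b_k=\psi(k+1)-\int g(a)\log a\,da>0$. In particular,*

$$b_1=\log\frac43+\sum_{j=0}^\infty\frac{j!}{(j+4)^{j+1}}=0.5905\ldots,$$

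*and $b_k=k^{-1}-\pi^{-1/2}k^{-3/2}+o(k^{-3/2})$ as $k\to\infty$.*

The same constant governs every continuous data-generating distribution and every continuous model.

**Theorem 4.** *Fix $k$ and either design, and let $n\to\infty$.*

*(i) For all continuous $F$ and $F^*$ and every fixed $\mathcal B\ge0$,*

$$\widetilde K_{\min}\to K(F:F^*)+b_k\quad\text{almost surely},$$

*including when $K(F:F^*)=\infty$.*

*(ii) Let $\mathcal B=0$. Suppose that $F$ has a density, with entropy $H(F)\ge-\infty$, and that $E\log(1+|X|)<\infty$. If $|\log(y_1-\xi_0)|+|\log(\xi_q-y_n)|=o(n)$ almost surely, then*

$$\widetilde H_{\max}\to H(F)-b_k\quad\text{almost surely}.$$

Part (i) bounds from below the index produced by any rule for placing the cuts within the design. Optimizing separately for each of finitely many candidates leaves their limiting order unchanged, because all receive the same constant. Also, $\widetilde K_{\min}-b_k$ is strongly consistent without smoothness or tail conditions.

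**Remark 1.** Remarks 1 and 2 of MSS assert consistency for $m=0$ when all cell widths tend to zero. Uniform data on $[\xi_0,\xi_q]=[0,1]$ satisfy this condition. With the uniform prior guess we have $\widetilde H=-\widetilde K$, so Theorem 4 shows that consistency fails, for the midpoints and for every other placement of the cuts.

Put $\tau_k^2=k\sigma^2(\theta_k)$, where $\theta_k(a)=a/k-1-\log a$.

**Theorem 5.** *Consider the block design with $k$ and $\mathcal B$ fixed. Suppose that $\Lambda=\log(dF/dF^*)$ exists, is monotone on each of finitely many intervals covering the line, and satisfies $E\Lambda(X)^2<\infty$. Then $\tau_k^2>0$ and*

$$\sqrt n\,\big[\widetilde K_{\min}-b_k-K(F:F^*)\big]\xrightarrow{d}N\big(0,\ \operatorname{Var}\Lambda(X)+\tau_k^2\big).$$

## 5. IMPLEMENTATION AND EXAMPLES

### 5.1. Implementation

For the block design, the computation has three steps.

1. Transform the ordered data to $F^*(y_i)$.
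2. Minimize $\sum(c_j-c_{j-1})^2$ subject to $c_0=0$, $c_q=1$, and $F^*(y_{jk})\le c_j\le F^*(y_{jk+1})$.
3. Insert $\Delta F_j^*=c_j-c_{j-1}$ in (2) and subtract $b_k$.

The null distribution does not depend on $F^*$. By Theorem 5, the statistic $\sqrt n(\widetilde K_{\min}-b_k)/\tau_k$ is asymptotically standard normal under the model.

### 5.2. Examples

Let $k=1$, with transformed observations $.05,.10,.15,.70$. The midpoints give cell probabilities $.075,.05,.30,.575$. The balanced cuts are $.075,.15,.575$, which give two runs with probabilities $.075,.075,.425,.425$.

Table 1 compares three rules when $F=F^*$ is uniform and each cell holds one observation. For the first two rules, the law of large numbers for finitely dependent variables gives the limit $\psi(k+1)-E\log D$. Here $D=\Gamma_k$ for cuts at observations, and $D=\Gamma_{k-1}+\Gamma_2'/2$, with independent terms, for midpoints. The variances for these rules are those of Darling (1953) and Cressie (1976). The values of $b_2$ and $\tau_1^2$ come from numerical quadrature of (1) and (6), and no proof uses them.

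**TABLE 1** Limits for a true uniform model, with normalized values in parentheses

| Cut points | Limit of $\widetilde K$, $m=0$ | Limit of $\widetilde K$, $m=1$ | Asymptotic variance of $\sqrt n\widetilde K$, $m=0$ |
|---|---|---|---|
| Observations | 1 (.632) | .500 (.393) | .645 |
| Midpoints | $\log2=.693$ (.500) | $\frac52-3\log2=.421$ (.343) | .225 |
| Most favorable | .591 (.446) | .345 (.292) | .159 |

The midpoint row is close to what MSS observed for their three true models. Their Tables 3 and 4 report .509, .503, and .513 for $m=0$, and .349, .350, and .354 for $m=1$. For $m=0$, the most favorable cuts remove about 15% of the midpoint bias and about 29% of the null variance.

## 6. CONCLUDING REMARKS

We have determined the most that can be gained by moving the cut points of the quantized entropy when the cell counts are fixed and equal. The limiting bias that remains is the constant (1), whatever the model. It can be subtracted, but no placement of the cuts removes it.

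The exact distribution theory and the central limit theorem concern unsmoothed cells and a fully specified model. The window design splits into $2m$ dependent block problems, and we have not computed their covariances. Estimated model parameters and partitions with freely chosen cell counts are also left open.

## APPENDIX

**Proof of Lemma 1.** (i) A maximizer of $\prod L_j$ exists and has positive lengths. It satisfies (3), since otherwise a small move of one cut into the longer cell would increase the product.

Let $c$ be balanced, let $\hat c$ be any allowed partition, and let $\varphi'$ be the right derivative of $\varphi$. Convexity and summation by parts give

$$\sum_j[\varphi(\hat L_j)-\varphi(L_j)]\ge\sum_{j<q}[\varphi'(L_j)-\varphi'(L_{j+1})](\hat c_j-c_j).$$

Every term on the right is nonnegative by (3). Taking the strictly convex function $\varphi(x)=x^2$ proves uniqueness.

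(ii) It suffices to show that the summand of (2) is convex in $\Delta F_j^*$. This is clear for $\mathcal B=0$. Otherwise put $x=k+\mathcal B\Delta F_j^*$. Up to a positive factor and an affine term, the summand is

$$x\log\frac{x}{x-k}+x[\psi(x+1)-\log x].$$

The first term has second derivative $k^2/[x(x-k)^2]\ge x^{-3}$. By formula 6.3.21 of Abramowitz and Stegun (1970), the second term equals

$$\frac12-2\int_0^\infty\operatorname{Re}\frac1{x+it}\cdot\frac{t\,dt}{e^{2\pi t}-1}.$$

Since $\int_0^\infty t(e^{2\pi t}-1)^{-1}dt=1/24$, its second derivative is at least $-x^{-3}/6$. ∎

**Proof of Theorem 1.** (i) Fix the run sizes and the pattern of inequalities between consecutive $a_i$. By (3), each boundary between two runs is a specified coordinate among $S_1,\dots,S_n$, and that observation belongs to the longer cell. The last boundary is $S_{n+1}$.

Conversely, place the remaining observations anywhere in their assigned cells, in increasing order. Then (3) holds, so by Lemma 1 this partition is the balanced one.

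The density of $(S_1,\dots,S_{n+1})$ is $e^{-S_{n+1}}=\prod e^{-l_ia_i}$. Passing from the $r$ boundary coordinates to $a_1,\dots,a_r$ contributes the Jacobian $\prod l_i$. In a cell of length $a$ with $d$ observations fixed at its ends, the free observations contribute the volume $a^{k-d}/(k-d)!$, read as zero if $d>k$. The product of these factors is (4).

(ii) We split a sequence at its maximum, as in the enumeration of permutations by peaks and valleys (Flajolet and Sedgewick, 2009). By (4), the run with the longest cells is almost surely unique. Let its cell length be $a$.

On each side of this run lies a possibly empty sequence of runs with shorter cells. A neighbor with longer cells contributes nothing to $d_i$, just as an end of the sample contributes nothing. Each nonempty side therefore has total weight $G(a)$.

Put $v=\sum_{l\ge1}lw^l=w/(1-w)^2$. Summed over its size, the central run has weight

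$$v,\qquad \frac{kv}{a},\qquad \frac{k(kv-w)}{a^2}\tag{9}$$

when zero, one, or two sides are nonempty. Hence $G$ is the indefinite integral of $v+2(kv/a)G+k(kv-w)G^2/a^2$, which is (5). The rearrangements are valid because the total absolute weight is at most $\sum_q(\sup|u|)^q$. ∎

**Proof of Theorem 2.** We first obtain a quasi-power expansion (Flajolet and Sedgewick, 2009) and then identify its coefficients.

*Expansion.* Take $u=ze^{it\theta}$, with $t$ real and $|z|<5/2$. Since $p\le1/e$, the function $|w|$ is bounded by a constant less than one. The three coefficients (9), and each of their derivatives in $t$, are dominated by integrable functions of $a$. Near zero this follows from $p=O(a^k)$, together with $v-w=O(w^2)$ when $k=1$.

Consider the linear system

$$U'=v\Big(V+\frac kaU\Big),\qquad V'=-\frac kaU'+\frac{kw}{a^2}U,\qquad U(0)=0,\quad V(0)=1.\tag{10}$$

Its coefficients are, up to sign, those in (9). The Picard series shows that the solution has a limit $(U_\infty,V_\infty)$ that is analytic in $z$ and smooth in $t$. Because the coefficients are integrable, $(U,V)\ne(0,0)$ on $[0,\infty]$.

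For $|z|<1$, equations (5) and (10) show that $U-GV$ solves a homogeneous linear equation with initial value zero. Thus $U=GV$. With $\chi_q(t)=E\exp\{it\sum\theta(L_j)\}$, we obtain

$$\sum_{q\ge1}z^q\chi_q(t)=\frac{U_\infty(z,t)}{V_\infty(z,t)}.$$

At $t=0$ this gives $(1-z)U_\infty=zV_\infty$, which extends to $|z|<5/2$. Hence the only zero of $V_\infty(\cdot,0)$ is a simple one at $z=1$. By Rouché's theorem and the implicit function theorem, for small $t$ there is exactly one zero in $|z|\le2$. Write it as $e^{-\lambda(t)}$, where $\lambda$ is smooth and $\lambda(0)=0$.

Moving Cauchy's integral to $|z|=2$ yields

$$\chi_q(t)=A(t)e^{q\lambda(t)}+O(2^{-q}),$$

with $A$ smooth and $A(0)=1$. The first four derivatives of the remainder are also $O(2^{-q})$. The $j$th cumulant is therefore $qi^{-j}\lambda^{(j)}(0)+O(1)$ for $j\le4$. The moment statements and the normal limit follow, with $\mu$ and $\sigma^2$ defined by $\lambda(t)=i\mu t-\sigma^2t^2/2+O(t^3)$.

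*Identification.* From $P_+'=p$, $P_-'=-kp/a$, and $p'=(k/a-1)p$, we get $\eta'=ps/(1-p)$. Substitution then shows that, for $u=1$, the solution of (10) is

$$U=\eta,\qquad V=P_--kp\eta/a.$$

The ratio $W=V/U$ satisfies

$$W'=\Phi(W,\beta):=-v(W+k/a)^2+kw/a^2,\qquad w=pe^\beta.$$

At $\beta=0$ we have $W+k/a=(1-p)s/\eta$. With $v_0=p/(1-p)^2$, the partial derivatives there are

$$\Phi_W=-\frac{2\eta'}\eta,\qquad\Phi_\beta=-\frac g{\eta^2},\qquad\Phi_{WW}=-2v_0,$$

$$\Phi_{W\beta}=-\frac{2v_0(1+p)s}\eta,\qquad\Phi_{\beta\beta}=-\frac{g+2v_0p(2+p)s^2}{\eta^2}.$$

As $a\to0$, the function $\eta$ has exact order $a^{k+1}$. For $j=1,2$, the $j$th derivatives of $U$ in $(z,t)$ are $O(a^{k+1}|\log a|^j)$, and those of $V$ are bounded. So $\eta^2$ times any such derivative of $W$ at $(1,0)$ tends to zero as $a\to0$.

For constant $\beta$ we have $W(\infty)=e^{-\beta}-1$, while $(\eta^2\partial_\beta W)'=-g$ at $\beta=0$. Hence $\int g=1$.

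Now take $\beta=it\theta-\lambda(t)$, so that $W(\infty)=0$ for all small $t$. Let $W_j=(-i\partial_t)^jW$ at $t=0$. One differentiation gives

$$(\eta^2W_1)'=-(\theta-\mu)g.$$

Thus $\mu=\int\theta g$ and $W_1=-\Theta/\eta^2$. Taking indicators for $\theta$ shows that $g\ge0$. A second differentiation gives

$$(\eta^2W_2)'=\sigma^2g-[g+2v_0p(2+p)s^2]\bar\theta^2+4v_0(1+p)s\bar\theta\frac\Theta\eta-2v_0\frac{\Theta^2}{\eta^2}.$$

The left side integrates to zero, which proves (6). ∎

**Proof of Theorem 3.** (i) By Lemma 1, $\sum(L_j-a)_+$ is the least value of this cost over all allowed partitions. We compute it one threshold $a$ at a time, in the spirit of Hajek (1996) and Lifshits and Podchishchailov (2024).

The least cost of the cells to the right of $c_j$ is a nonincreasing, 1-Lipschitz function of $c_j$. It is therefore optimal to take for $c_j$ the point of $[S_{jk},S_{jk+1}]$ nearest to $c_{j-1}+a$. For this rule put $R_j=S_{jk+1}-c_j$ and $C_j=S_{jk}-S_{(j-1)k+1}$. Then $C_j$ has the law of $\Gamma_{k-1}$, $R_0=Z_0$, and for $0<j<q$,

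$$R_j=\big(Z_{jk}-(a-R_{j-1}-C_j)_+\big)_+.$$

Cell $j<q$ costs $(R_{j-1}+C_j-a)_+$, and the last cell costs $(R_{q-1}+C_q+Z_n-a)_+$.

By lack of memory, $R_j$ is standard exponential given that it is positive. The probabilities $\eta_j=P(R_j=0)$ satisfy $\eta_0=0$ and

$$\eta_j=\eta_{j-1}(P_++p)+(1-\eta_{j-1})P_+.$$

Hence $\eta_j=\eta(1-p^j)$. Since $e_{j+1}-e_j=P(N_a\le j)$, the expected total cost is

$$\sum_{j=1}^{q-1}(e_k-\eta_{j-1}P_-)+e_{k+1}-\eta_{q-1}(P_-+p).$$

Summing the geometric series and using $P_-=(1-\eta)(1-p)$ gives (7).

(ii) Let $L_j^0$ be the lengths obtained from the interior cuts $c_j=S_{jk}$. The first $q-1$ have the law of $\Gamma_k$, and the last has that of $\Gamma_{k+1}$. Because $\sum L_j^0=\sum L_j$, Taylor's formula gives

$$\sum_j\log\frac{L_j}{L_j^0}=\int_0^\infty\sum_j\big[(L_j^0-a)_+-(L_j-a)_+\big]\frac{da}{a^2}.$$

The integrand is nonnegative by Lemma 1. Taking expectations and using (7), we find

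$$E\sum_j\log L_j=q\psi(k+1)-(q-1)b_k+\int_0^\infty\eta^2(p-p^q)\frac{da}{a^2}.\tag{11}$$

Equation (8) follows from (2) and $E\log S_{n+1}=\psi(n+1)$.

(iii) Divide (11) by $q$ and apply Theorem 2 to get the first identity. Since $E\sum L_j=n+1$, the density $g$ has mean $k$. Jensen's inequality gives $b_k\ge\psi(k+1)-\log k>0$.

For $k=1$ we have $h=e^{-a}-\sum_{j\ge0}a^je^{-(j+2)a}$. Frullani's integral gives

$$\int_0^\infty\frac{e^{-a}-e^{-2a}-ae^{-3a}}{a^2}\,da=\int_1^2\log\frac3x\,dx=1-\log\frac43.$$

Integrating the remaining terms one by one gives the series for $b_1$.

Finally, $\sup_ap\to0$ as $k\to\infty$, and for independent gamma variables

$$\int_0^\infty P_+P_-\frac{da}{a^2}=E\big(1/\Gamma_{k+1}-1/\Gamma_k'\big)_+.$$

The variable $k^{3/2}(1/\Gamma_{k+1}-1/\Gamma_k')$ converges in law to $N(0,2)$ and has bounded second moments for $k\ge3$. The mean of its positive part therefore tends to $\pi^{-1/2}$. ∎

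The following lemma is needed for Theorem 4. Its use of maximal functions follows Devroye and Györfi (2021).

**Lemma 2.** *In either design, let $I_i$ be the cell, or the window, belonging to $y_i$. Almost surely,*

$$\frac1n\sum_{i=1}^n\log\frac{F(I_i)}{F^*(I_i)}\to K(F:F^*)$$

*uniformly over the allowed partitions in which every $I_i$ has positive length.*

**Proof.** Almost surely, $F$ increases on both sides of every observation, so $F(I_i)>0$. Let $\nu$ be the law of $F(X^*)$ for $X^*\sim F^*$, and let $\rho$ be the density of its absolutely continuous part. The map $F$ is one-to-one outside its countably many intervals of constancy, which are $F$-null. Hence $K(F:F^*)=-\int_0^1\log\rho$.

For $x\in(0,1)$, define

$$\rho_\delta^+(x)=\sup_J\frac{\nu(J)}{|J|},\qquad\rho_\delta^-(x)=\inf_J\frac1{|J|}\int_J\rho,$$

where $J\subset[0,1]$ ranges over closed intervals containing $x$ with $0<|J|\le\delta$. By Lebesgue's differentiation theorem, both functions converge monotonically to $\rho$ almost everywhere as $\delta\downarrow0$.

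Every finite family of intervals has a subfamily with the same union that covers no point more than twice. The usual covering argument gives, for $t>0$,

$$|\{\rho_1^+>e^t\}|\le2e^{-t},\qquad\int_{\{\rho_1^-<e^{-t}\}}\rho\le2e^{-t}.$$

The second bound implies

$$|\{\rho_1^-<e^{-t}\}|\le|\{\rho<e^{-t/2}\}|+2e^{-t/2}.$$

Thus $(\log\rho_1^+)_+$ is always integrable. If $\log\rho$ is integrable, or square integrable, so are $\log\rho_1^\pm$.

Each $F(I_i)$ is at most $k+1$ times the largest spacing of the uniform sample $F(x_1),\dots,F(x_n)$. That spacing tends to zero almost surely. Eventually, for all the partitions and all $i$,

$$-\log\rho_\delta^+(F(y_i))\le\log\frac{F(I_i)}{F^*(I_i)}\le-\log\rho_\delta^-(F(y_i)).\tag{12}$$

Average over $i$, apply the strong law to the two bounds, and let $\delta\downarrow0$ along a sequence. When $K=\infty$, only the lower bound is needed. ∎

**Proof of Theorem 4.** (i) Partitions with a degenerate $I_i$ have infinite index and may be ignored. Let $\widetilde K^0$ denote (2) with $\mathcal B=0$. We have

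$$\sum_jn_j\Delta F^*_{m,j}\le k,\qquad0\le-\sum_j\Delta F_j^*\log\Delta F^*_{m,j}\le\log q.$$

It follows that, uniformly in the partition,

$$\widetilde K=\frac{n}{n+\mathcal B}\widetilde K^0+O\Big(\frac{\log n}n\Big),\qquad\widetilde K^0=\psi(k+1)-\frac1n\sum_i\log\{nF^*(I_i)\}+O\Big(\frac1n\Big).\tag{13}$$

By Lemma 2 and Theorem 3(iii), it remains to prove that

$$M_n:=\max\frac1n\sum_i\log\{nF(I_i)\}\to\int g(a)\log a\,da\quad\text{almost surely}.$$

In the block design, $M_n$ has the law of $q^{-1}\sum\log L_j-\log(S_{n+1}/n)$. The fourth moment bound of Theorem 2, and the corresponding bound for $S_{n+1}$, make the probability of any fixed deviation $O(n^{-2})$. The Borel–Cantelli lemma applies.

In the window design, each of the $2m+1$ windows with $i\le m$ or $i\ge n-m$ contains the first or the last uniform spacing. Almost surely these two spacings eventually exceed $n^{-3}$. Those windows therefore contribute $O(n^{-1}\log n)$.

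Group the remaining windows by the residue of $i$ modulo $k$. Different groups involve disjoint sets of cuts, so they can be optimized separately. In each group the two extreme cuts move to the outer ends of their gaps, which leaves exactly a block problem with $n/k+O(1)$ cells. The preceding probability bound applies to each of the $k$ groups, and a union bound finishes the proof.

(ii) Take $F^*$ with density $f^*(x)=\frac12(1+|x|)^{-2}$. The moment assumption gives $\max_i\log(1+|x_i|)=o(n)$ almost surely.

Multiplying an end gap by $e^{o(n)}$ changes boundedly many log-lengths, each by $o(n)$. We may therefore take $\xi_0=y_1-1$ and $\xi_q=y_n+1$. The total variation of $\log f^*$ on $[\xi_0,\xi_q]$ is $o(n)$, and the interiors of the $I_i$ cover each point at most $k$ times. Hence

$$\sum_i\log|I_i|=\sum_i\log F^*(I_i)-\sum_i\log f^*(x_i)+o(n)$$

uniformly in the partition. Moving the end points to $\pm\infty$ multiplies the $F^*$-probabilities of the end gaps by $e^{o(n)}$. Thus

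$$\widetilde H_{\max}=-\widetilde K^0_{\min}-\frac1n\sum_i\log f^*(x_i)+o(1).$$

Now use (i) and $K(F:F^*)=-H(F)-E\log f^*(X)$. ∎

**Proof of Theorem 5.** *Reduction.* All but boundedly many cells lie between two observations in the same interval of monotonicity. For such a cell, $F(I_i)/F^*(I_i)$ is an average of $e^\Lambda$. Its logarithm differs from $\Lambda(y_i)$ by at most the oscillation of $\Lambda$ on $I_i$. These oscillations sum to $O(\max_i|\Lambda(x_i)|)$.

The other cells are controlled by (12) with $\delta=1$, whose bounds are square integrable. The largest absolute value among $n$ independent copies of a square integrable variable is $o_p(\sqrt n)$. So (13) gives

$$\widetilde K_{\min}=\psi(k+1)-M_n+\frac1n\sum_i\Lambda(x_i)+o_p(n^{-1/2}).\tag{14}$$

Represent $F(y_i)$ as $S_i/S_{n+1}$. Since $q\log(S_{n+1}/n)=S_{n+1}/k-q+O_p(1)$,

$$-qM_n=\sum_j\theta_k(L_j)+O_p(1).$$

By Theorems 2 and 3, $\sqrt n[\psi(k+1)-M_n-b_k]$ converges in law to $N(0,\tau_k^2)$.

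*Independence.* Write $T=\sum\log L_j$. Split the cells at one gap, give the whole gap to each part, and let $T'$ and $T''$ be the optimal values for the two parts. Then

$$0\le T'+T''-T\le2\log2.\tag{15}$$

The first inequality holds because giving each part the whole gap can only lengthen cells. For the second, join the two optimal partitions at the midpoint of the gap. Each of the two affected cells keeps at least half its length.

Fix $0<t_1<\dots<t_d<1$ and remove the cells numbered $\lfloor qt_i\rfloor$. The remaining groups of cells use disjoint sets of spacings. Let group $b$ have $q_b$ cells, total length $D_b$, and optimal value $T_b$. By (15) and the same expansion of the logarithm,

$$\sum_j\theta_k(L_j)=\sum_b\Big[q_b\log\frac{D_b}{kq_b}-T_b\Big]+O_p(1).$$

Each bracket is a scale-invariant function of the exponential spacings in its group. The sum of the brackets is therefore independent of the totals $D_b$.

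These totals determine the uniform sample quantiles at $t_1,\dots,t_d$ up to $O_p(1/n)$. By the Bahadur representation, they determine the uniform empirical process at those points up to $o_p(1)$. Thus $M_n$ is asymptotically independent of the centered and scaled sample mean of any step function of $F(X)$. Such functions approximate $\Lambda(X)$ in mean square. The two random terms of (14) are therefore asymptotically independent, and their variances add.

*Positivity.* Among $j=2,7,12,\dots$ with $j\le q-2$, call $j$ *isolated* if $Z_{jk}>4$ and the other $Z_i$ with $|i-jk|\le2k$ have sum less than one. For an isolated $j$, condition (3) forces

$$L_j=L_{j+1}=\tfrac12(C_j+Z_{jk}+C_{j+1}).$$

Varying $Z_{jk}$ over $(4,\infty)$ preserves (3) and changes no other length.

Condition on the set of isolated indices and on all spacings except their $Z_{jk}$. The variables $Z_{jk}-4$ are then independent standard exponentials. Since $0\le C_j+C_{j+1}\le1$, each contributes at least a fixed positive amount to the conditional variance of $\sum\theta_k(L_j)$. The expected number of isolated indices grows linearly in $q$. By Theorem 2, $\sigma^2(\theta_k)>0$. ∎
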